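# An Elementary Proof of Incoherent Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this report, we give a short, self-contained proof that nuclear norm minimization completes a low-rank matrix under the coherence assumption alone. Let $\mathbf M\in\mathbb R^{n\times n}$, $n\ge2$, be a fixed matrix of rank $r$ and coherence at most $\mu_0$, and let $\beta\ge1$. We show that $m\ge C\mu_0nr\beta\log^2n$ uniformly random entries, drawn with or without replacement, give exact recovery with probability at least $1-n^{-2\beta}$, where $C$ is an absolute constant. This contains the main theorem of Hariri [5], which has $r^{3/2}$ in place of $r$. The sharper bound is due to Chen [6], and our contribution is the proof. We keep the iteration of Gross [3], but replace the four concentration estimates in Chen's analysis by a single one, which follows from a short count and Markov's inequality. No matrix concentration inequality and no near-isometry on the tangent space is needed. An optional appendix combines the same count with an averaging argument of Yan et al. [9] to reprove the recent bound with $\log n$ in place of $\log^2n$.

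## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $\mathbf M\in\mathbb R^{n\times n}$ to be recovered from its entries on a random set $\Omega$ of positions. Finding a matrix of least rank that fits the data is intractable in general. Following Fazel [10] and Candès and Recht [1], one minimizes the nuclear norm $\|\cdot\|_*$, the sum of the singular values:

$$
\begin{array}{ll}\text{minimize}&\|\mathbf X\|_*\\ \text{subject to}&X_{ij}=M_{ij}\quad\forall(i,j)\in\Omega.\end{array}\tag{1.1}
$$

A small sample will usually miss a matrix that is supported on a few entries. The following quantity, from [1], is used to exclude such matrices.

**Definition 1.1 (Coherence).** Let $\mathbf U\in\mathbb R^{n\times r}$ have orthonormal columns, and put $P_{\mathbf U}=\mathbf U\mathbf U^*$. Its coherence is $\mu(\mathbf U)=\frac nr\max_i\|P_{\mathbf U}\vec e_i\|_2^2$, which is at least $1$.

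Write $\mathbf M=\mathbf U\mathbf\Sigma\mathbf V^*$ for the compact singular value decomposition. We make one assumption.

**Assumption 1.2 (A0).** $\mu(\mathbf U)\le\mu_0$ and $\mu(\mathbf V)\le\mu_0$.

The guarantees of Candès and Recht [1], Candès and Tao [2], Gross [3], and Recht [4] also depend on a bound $\mu_1\sqrt r/n$ for the entries of $\mathbf U\mathbf V^*$. Under A0 alone $\mu_1$ may equal $\mu_0\sqrt r$, and Recht's sample size is then of order $\mu_0^2nr^2\beta\log^2n$. Hariri [5, Theorem 3.3] states that under A0, order $\mu_0nr^{3/2}\beta\log^2n$ samples give recovery with probability at least

$$
1-36\,n^{2-2\beta}\log n-n^{2-2\sqrt\beta}.\tag{1.2}
$$

This is the theorem that we reprove.

The closest earlier work is that of Chen [6], who had already obtained order $\mu_0nr\log^2n$ under A0. His proof is the simplest we know of. It runs the golfing scheme of Gross with four Bernstein-type estimates: a near-isometry on the tangent space, and bounds for the spectral norm, the largest entry, and the longest row or column. Ding and Chen [7] lowered the sample size to order $\mu_0nr\log(2\mu_0r)\log n$. Recently Hariri [8] and Yan et al. [9] reached order $\mu_0nr\log n$, which matches the lower bound of [2] in the sparse regime. These sharper results require more involved arguments.

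Our proof also uses the golfing scheme, with three changes.

1. We run the scheme from every matrix unit as well as from $\mathbf U\mathbf V^*$. This removes the need for the near-isometry (Lemma 2.2).
2. We measure the error in a single norm, before projecting it onto the tangent space. The bounds on entries, rows, and columns then hold deterministically (Claim 3.2).
3. A power of this norm is dominated by a polynomial whose monomials follow the moves of a rook. Its expectation can be bounded one move at a time (Theorem 2.4), which replaces the matrix Bernstein inequality.

Sections 2 and 3 contain the whole proof.

## 2 Setup and Framework

**Problem 2.1 (Matrix Completion).** Fix $n\ge2$ and a matrix $\mathbf M\in\mathbb R^{n\times n}$ of rank $r\ge1$ satisfying A0. How many uniformly random entries make $\mathbf M$ the unique solution of (1.1) with high probability?

As in Recht [4], we take $\Omega=\{\omega_1,\dots,\omega_m\}$, where the $\omega_t$ are independent and uniform on $[n]^2$. This also covers sampling $m\le n^2$ entries without replacement. Indeed, drawing until $m$ distinct positions have appeared gives a uniform $m$-element set containing $\Omega$, and further observations cannot spoil recovery.

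For a position $a=(i,j)$, let $\mathbf E_a=\vec e_i\vec e_j^{\,*}$. A *line* is a row or a column of positions. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The largest Euclidean lengths of a row and of a column are $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$, and $\|\cdot\|_b$ is the larger of the two. The inner product $\langle\mathbf A,\mathbf H\rangle=\operatorname{tr}(\mathbf A^*\mathbf H)$ satisfies $|\langle\mathbf A,\mathbf H\rangle|\le\|\mathbf A\|\|\mathbf H\|_*$. Logarithms are natural unless a base is shown.

Put $\rho=\sqrt{\mu_0r/n}$. By A0 and the Cauchy–Schwarz inequality,

$$
\|P_{\mathbf U}\vec e_i\|_2,\ \|P_{\mathbf V}\vec e_i\|_2\le\rho\qquad\text{and}\qquad\|P_{\mathbf U}\|_\infty,\ \|P_{\mathbf V}\|_\infty\le\rho^2.\tag{2.1}
$$

The orthogonal projections onto the tangent space $T$ at $\mathbf M$ and onto its complement are

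$$
\mathcal P_T\mathbf A=P_{\mathbf U}\mathbf A+\mathbf AP_{\mathbf V}-P_{\mathbf U}\mathbf AP_{\mathbf V},\qquad\mathcal P_{T^\perp}\mathbf A=(I-P_{\mathbf U})\mathbf A(I-P_{\mathbf V}).
$$

For a *batch* $B\subseteq[m]$ of size $q\ge1$, define the sampling error

$$
\mathcal D_B\mathbf Z=\mathbf Z-\frac{n^2}{q}\sum_{t\in B}Z_{\omega_t}\mathbf E_{\omega_t}.
$$

It agrees with $\mathbf Z$ outside $\Omega$, and it has mean zero for fixed $\mathbf Z$. The golfing scheme of Gross [3] is the iteration $\mathbf A_k=\mathcal D_{B_k}\mathcal P_T\mathbf A_{k-1}$ over disjoint batches. We will run it for

$$
p=\lceil\log_2n\rceil+1\le\min\{n,\,5\log n\}
$$

steps from each of $n^2+1$ *starting matrices*: $\mathbf U\mathbf V^*$ and all the $\mathbf E_a$. The following variant of the dual certificate argument of [1, 3] says what we need from these runs.

**Lemma 2.2.** *Suppose that for every starting matrix $\mathbf A_0$ there are matrices $\mathbf A_1,\dots,\mathbf A_p$ such that, for $1\le k\le p$,*

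$$
\mathbf A_k\text{ agrees with }\mathcal P_T\mathbf A_{k-1}\text{ outside }\Omega\qquad\text{and}\qquad\|\mathbf A_k\|\le4^{-k}.\tag{2.2}
$$

*Then $\mathbf M$ is the unique solution of (1.1).*

*Proof.* Let $\mathbf M+\mathbf H$ be feasible, and put $\mathbf H_T=\mathcal P_T\mathbf H$ and $\mathbf H_\perp=\mathcal P_{T^\perp}\mathbf H$. Since $\mathbf H$ vanishes on $\Omega$,

$$
\langle\mathbf A_{k-1},\mathbf H_T\rangle=\langle\mathcal P_T\mathbf A_{k-1},\mathbf H\rangle=\langle\mathbf A_k,\mathbf H\rangle=\langle\mathbf A_k,\mathbf H_T\rangle+\langle\mathbf A_k,\mathbf H_\perp\rangle.
$$

Summing over $k$ gives, for every starting matrix,

$$
|\langle\mathbf A_0,\mathbf H_T\rangle|\le\eta:=4^{-p}\|\mathbf H_T\|_*+\tfrac13\|\mathbf H_\perp\|_*.
$$

The choices $\mathbf A_0=\mathbf E_a$ show that $\|\mathbf H_T\|_\infty\le\eta$, so $\|\mathbf H_T\|_*\le n^2\eta$. As $4^p\ge4n^2$, we get $\eta\le\frac14\eta+\frac13\|\mathbf H_\perp\|_*$, and hence $\eta\le\frac12\|\mathbf H_\perp\|_*$. In particular, $\mathbf H_\perp=0$ forces $\mathbf H=0$. The choice $\mathbf A_0=\mathbf U\mathbf V^*\in T$ gives $|\langle\mathbf U\mathbf V^*,\mathbf H\rangle|\le\frac12\|\mathbf H_\perp\|_*$.

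Now let $\mathbf H\ne0$, and take a compact singular value decomposition $\mathbf H_\perp=\mathbf U_1\mathbf\Sigma_1\mathbf V_1^*$. Since $\mathbf U^*\mathbf U_1=0$ and $\mathbf V^*\mathbf V_1=0$, the matrix $\mathbf U\mathbf V^*+\mathbf U_1\mathbf V_1^*$ has spectral norm $1$. Pairing it with $\mathbf M+\mathbf H$ yields

$$
\|\mathbf M+\mathbf H\|_*\ge\|\mathbf M\|_*+\langle\mathbf U\mathbf V^*,\mathbf H\rangle+\|\mathbf H_\perp\|_*\ge\|\mathbf M\|_*+\tfrac12\|\mathbf H_\perp\|_*>\|\mathbf M\|_*.\qquad\square
$$

### 2.1 Useful Theorems

Fix a matrix $\mathbf Z$, a batch $B$ of size $q$, and an even integer $s\ge2$. Let the $\varepsilon_t$ be uniform random signs, independent of each other and of the sample, and put

$$
\mathbf X=\frac{n^2}{q}\sum_{t\in B}\varepsilon_tZ_{\omega_t}\mathbf E_{\omega_t}.\tag{2.3}
$$

The first fact is standard; see Ledoux and Talagrand [11].

**Theorem 2.3 (Symmetrization).** *Every seminorm $F$ satisfies $\mathbb E[F(\mathcal D_B\mathbf Z)^s]\le2^s\,\mathbb E[F(\mathbf X)^s]$.*

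*Proof.* Let $\mathbf Y_t=\frac{n^2}qZ_{\omega_t}\mathbf E_{\omega_t}$, and let the $\mathbf Y_t'$ be independent copies. By Jensen's inequality, the left side is at most $\mathbb E[F(\sum_{t\in B}(\mathbf Y_t'-\mathbf Y_t))^s]$. The differences are independent and symmetric, so multiplying them by the $\varepsilon_t$ does not change this expectation. The triangle inequality in $L^s$ finishes the proof. $\square$

A *rook walk* is a sequence $\gamma=(a_1,\dots,a_s)$ of positions, with repetitions allowed, in which any two cyclically consecutive positions share a line. Write $X_\gamma=X_{a_1}\cdots X_{a_s}$. The next bound separates new steps from repeated ones, as in the trace method of Füredi and Komlós [12], although a much cruder count is enough here.

**Theorem 2.4 (Rook Walk Bound).** *Suppose that $\|\mathbf Z\|_b\le\lambda\rho$ and $\|\mathbf Z\|_\infty\le\lambda\rho^2$, and that $q\ge\mu_0nrs/\theta^2$ with $0<\theta\le1$. Then for every line $\ell$,*

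$$
\sum_{\gamma:\ a_1\in\ell}\big|\mathbb E[X_\gamma]\big|\le(3\theta\lambda)^s.
$$

*Proof.* By scaling, take $\lambda=1$. Write $X_a=\sum_{t\in B}x_{t,a}$, where $x_{t,a}=\frac{n^2}q\varepsilon_tZ_a\mathbf 1\{\omega_t=a\}$. Put $K=\theta/s$, so that $n^2\rho^2/q\le\theta K$. Then $|x_{t,a}|\le K$, and along any line $\ell'$,

$$
\sum_{t\in B}\sum_{a\in\ell'}\mathbb E[x_{t,a}^2]=\frac{n^2}q\sum_{a\in\ell'}Z_a^2\le\theta K.\tag{2.4}
$$

Expand each $X_\gamma$ into products $x_{t_1,a_1}\cdots x_{t_s,a_s}$. Give step $i$ the *cost* $\mathbb E[x_{t_i,a_i}^2]/K$ if the pair $(t_i,a_i)$ is new, and the cost $K$ if that pair occurred at an earlier step.

The expectation of a product is at most the product of its costs in absolute value. Indeed, if two different pairs have the same $t$, the product vanishes identically. Otherwise, different pairs give independent variables of mean zero. A variable that occurs once makes the expectation zero. A variable $x$ that occurs $d\ge2$ times contributes $|\mathbb E[x^d]|\le K^{d-2}\,\mathbb E[x^2]$, and this bound is the product of its $d$ costs.

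Whatever the earlier steps are, the costs of all possible choices at step $i$ add up to at most $3\theta$. A new pair has its position on one of the two lines through $a_{i-1}$, or on $\ell$ if $i=1$, so by (2.4) the new pairs cost at most $2\theta$ in total. There are fewer than $s$ old pairs, and they cost at most $sK=\theta$ in total. Summing over step $s$, then over step $s-1$, and so on, gives $(3\theta)^s$. $\square$

## 3 Main Result

We track the iterates in the norm

$$
N(\mathbf A)=\max\Big\{\|\mathbf A\|,\ \ \rho^{-1}\|\mathbf AP_{\mathbf V}\|_{\rm row},\ \ \rho^{-1}\|P_{\mathbf U}\mathbf A\|_{\rm col}\Big\}.
$$

Every starting matrix has $N(\mathbf A_0)=1$. For $\mathbf E_a$ this is immediate from (2.1). The matrix $\mathbf U\mathbf V^*$ is unchanged by both projections, and its rows and columns have lengths $\|P_{\mathbf U}\vec e_i\|_2\le\rho$ and $\|P_{\mathbf V}\vec e_j\|_2\le\rho$. The following lemma shows that one batch is very likely to shrink $N$ by a factor of four.

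**Lemma 3.1.** *Let $s\ge2$ be even, and let $B$ be a batch of size $q\ge200^2\mu_0nrs$. For every fixed matrix $\mathbf A$,*

$$
\mathbb P\Big[N(\mathcal D_B\mathcal P_T\mathbf A)>\tfrac14N(\mathbf A)\Big]\le3ne^{-s}.
$$

We first record what $N$ says about $\mathcal P_T\mathbf A$.

**Claim 3.2.** *If $N(\mathbf A)\le1$, then each $\mathbf W\in\{P_{\mathbf U}\mathbf A,\ \mathbf AP_{\mathbf V},\ P_{\mathbf U}\mathbf AP_{\mathbf V}\}$ satisfies $\|\mathbf W\|_b\le\rho$ and $\|\mathbf W\|_\infty\le\rho^2$.*

*Proof.* By (2.1) and $\|\mathbf A\|\le1$, a left factor $P_{\mathbf U}$ bounds the row lengths by $\rho$, and a right factor $P_{\mathbf V}$ does the same for the columns. The two remaining cases, the columns of $P_{\mathbf U}\mathbf A$ and the rows of $\mathbf AP_{\mathbf V}$, are in the definition of $N$. If $\mathbf W=P_{\mathbf U}\mathbf W$, then $|W_{ij}|=|\langle P_{\mathbf U}\vec e_i,\mathbf W\vec e_j\rangle|\le\rho^2$. The case $\mathbf W=\mathbf WP_{\mathbf V}$ is symmetric. $\square$

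*Proof of Lemma 3.1.* We may assume $N(\mathbf A)=1$. Let $\mathbf Z=\mathcal P_T\mathbf A$, and let $\mathbf X$ be as in (2.3). By Claim 3.2, Theorem 2.4 applies with $\lambda=3$ and $\theta=1/200$.

Replacing maxima by sums gives $N(\mathbf X)^s\le\Phi(\mathbf X)$, where

$$
\Phi(\mathbf X)=\operatorname{tr}\big[(\mathbf X\mathbf X^*)^{s/2}\big]+\sum_i\left(\frac{(\mathbf XP_{\mathbf V}\mathbf X^*)_{ii}}{\rho^2}\right)^{s/2}+\sum_j\left(\frac{(\mathbf X^*P_{\mathbf U}\mathbf X)_{jj}}{\rho^2}\right)^{s/2}.
$$

Each of the three terms expands into monomials $X_\gamma$ indexed by rook walks. The trace is the sum of the products $X_{i_1j_1}X_{i_2j_1}X_{i_2j_2}\cdots X_{i_1j_{s/2}}$, whose walks move along columns and rows in turn. The second term gives walks within one row, and the third gives walks within one column. By (2.1), the coefficient of a given walk in each term has absolute value at most $1$. Hence

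$$
\mathbb E[\Phi(\mathbf X)]\le3\sum_\gamma\big|\mathbb E[X_\gamma]\big|.\tag{3.1}
$$

Every walk starts in one of the $n$ rows, so Theorem 2.4 bounds the right side by $3n(9\theta)^s$. By Markov's inequality and Theorem 2.3, the probability in question is at most $4^s\cdot2^s\cdot3n(9\theta)^s=3n(0.36)^s\le3ne^{-s}$. $\square$

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\beta\ge1$, and let $\mathbf M\in\mathbb R^{n\times n}$ be a fixed matrix of rank $r\ge1$ satisfying A0. If*

$$
m\ge C\mu_0nr\beta\log^2n
$$

*entries are sampled uniformly at random, with or without replacement, then $\mathbf M$ is the unique solution of (1.1) with probability at least $1-n^{-2\beta}$.*

*Proof.* Put $s=2\lceil4\beta\log n\rceil\le11\beta\log n$ and $q=\lceil200^2\mu_0nrs\rceil$. For $C=3\cdot10^6$ we have $pq\le m$, so we can fix disjoint batches $B_1,\dots,B_p$ of size $q$. From each starting matrix, define

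$$
\mathbf A_k=\mathcal D_{B_k}\mathcal P_T\mathbf A_{k-1},\qquad k=1,\dots,p.
$$

The matrix $\mathbf A_{k-1}$ is independent of the draws in $B_k$, so Lemma 3.1 applies conditionally on it. Thus $N(\mathbf A_k)\le\frac14N(\mathbf A_{k-1})$ at every step of every run, except with probability at most

$$
(n^2+1)\,p\cdot3ne^{-s}\le n^{6-8\beta}\le n^{-2\beta}.\tag{3.2}
$$

Outside this exceptional event, $\|\mathbf A_k\|\le N(\mathbf A_k)\le4^{-k}$. Then (2.2) holds, and Lemma 2.2 completes the proof. $\square$

Theorem 3.3 of Hariri [5] follows in full. We have $r\le r^{3/2}$, and the probability (1.2) is smaller than $1-n^{-2\beta}$ for $\beta\ge1$ and negative for $0<\beta<1$.

## 4 Discussion

The table shows what has become of each estimate in Chen's proof [6]. The argument of [5], together with the parts of [4] that it invokes, uses estimates of the same four kinds.

| Estimate in the earlier proofs | Treatment here |
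|---|---|
| Near-isometry of sampling on $T$ | Not needed; the runs from the $\mathbf E_a$ control $\mathbf H_T$ |
| Decay of the largest entry | Cauchy–Schwarz, in Claim 3.2 |
| Decay of row and column lengths | Lemma 3.1, through Claim 3.2 |
| Spectral norm of the sampling error | The same application of Lemma 3.1 |

Those proofs also import the matrix Bernstein inequality, whereas Lemma 3.1 is proved from first principles. We have not tried to make the constant small.

Two further precedents should be noted. Cai, Lu, and You [13] analyze a nonconvex method using the maximum of rescaled spectral, row, column, and entrywise norms, and $N$ is a relative of their norm. Candès and Tao [2] brought the moment method, with paths made partly of rook moves, to matrix completion. They, and later Hariri [8], expand products of many dependent sampling operators. Our count is short because it treats one sampling operator, with no factor $\mathcal P_T$ applied after it.

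The second logarithm in Theorem 3.3 comes from using $p$ separate batches. Hariri [8] avoids it by means of cumulant expansions and an operator bound for cycles of frame vectors. Yan et al. [9] avoid it by averaging over the choice of batches, and they use a noncommutative Rosenthal inequality and the matrix Chernoff bound. Appendix A shows that Theorem 2.4 and Lemma 2.2 can replace these last two tools.

## A Removing the Second Logarithm

Nothing in Sections 2 and 3 depends on this appendix. Here we reprove the sampling rate of [8, 9] for square matrices.

**Theorem A.1.** *Theorem 3.3 remains true with the sample size $m\ge C'\mu_0nr\beta\log n$, where $C'$ is an absolute constant.*

The plan is that of Yan et al. [9]: replace maxima by $\ell_s$ norms, average over all choices of batches, and use a moment of order about $(\log n)/k$ at step $k$. The last choice goes back to [2]. Our part is the elementary proof of the one-batch estimate and the use of Lemma 2.2.

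For a line $\ell$, let the *weight* $w_\ell(\mathbf A)$ be $\rho^{-1}$ times the larger of the Euclidean lengths of $P_{\mathbf U}\mathbf A$ and $\mathbf AP_{\mathbf V}$ along $\ell$. Define the seminorm

$$
N_s(\mathbf A)=\Big(\sum_\ell w_\ell(\mathbf A)^s\Big)^{1/s}.
$$

By Claim 3.2, every starting matrix has $N_s(\mathbf A_0)^s\le2n$.

**Lemma A.2.** *Let $s\ge2$ be even, $0<\theta\le1$, and $|B|\ge\mu_0nrs/\theta^2$. For fixed $\mathbf A$, put $\mathbf A'=\mathcal D_B\mathcal P_T\mathbf A$. Then $\mathbb E[\|\mathbf A'\|^s]$ and $\mathbb E[N_s(\mathbf A')^s]$ are both at most $(72\theta)^sN_s(\mathbf A)^s$.*

*Proof.* Write $w_\ell=w_\ell(\mathbf A)$ and $\mathbf Z=\mathcal P_T\mathbf A$, and let $\mathbf X$ be as in (2.3). The identities

$$
\mathbf Z=\mathbf AP_{\mathbf V}+P_{\mathbf U}\mathbf A(I-P_{\mathbf V})=P_{\mathbf U}\mathbf A+(I-P_{\mathbf U})\mathbf AP_{\mathbf V}
$$

show that $\mathbf Z$ has length at most $2\rho w_\ell$ along each line $\ell$. By Cauchy–Schwarz, the $(i,j)$ entries of $P_{\mathbf U}\mathbf A$ and $P_{\mathbf U}\mathbf AP_{\mathbf V}$ are at most $\rho^2w_{{\rm col}\,j}$ in absolute value, and that of $\mathbf AP_{\mathbf V}$ is at most $\rho^2w_{{\rm row}\,i}$. Thus $|Z_{ij}|\le3\rho^2\max\{w_{{\rm row}\,i},w_{{\rm col}\,j}\}$.

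For each rook walk, choose a line $\ell$ of greatest weight among the lines that it meets, and rotate the walk cyclically so that it starts on $\ell$. This preserves $X_\gamma$, and at most $s$ walks have the same image. The monomial is also unchanged if we set to zero all lines of $\mathbf Z$ with weight greater than $w_\ell$. The resulting matrix satisfies the hypotheses of Theorem 2.4 with $\lambda=3w_\ell$. Therefore (3.1) gives

$$
\mathbb E[\Phi(\mathbf X)]\le3s\sum_\ell(9\theta w_\ell)^s=3s(9\theta)^sN_s(\mathbf A)^s.\tag{A.1}
$$

Next we show that $\mathbb E[N_s(\mathbf X)^s]\le2\,\mathbb E[\Phi(\mathbf X)]$. The rows of $\mathbf XP_{\mathbf V}$ and the columns of $P_{\mathbf U}\mathbf X$ contribute the last two terms of $\Phi$. For the rows of $P_{\mathbf U}\mathbf X$, put $\vec y_i=P_{\mathbf U}\vec e_i/\rho$ and $\mathbf G=\mathbb E[(\mathbf X\mathbf X^*)^{s/2}]$. Changing the sign of a row of $\mathbf X$ preserves its distribution, so the positive semidefinite matrix $\mathbf G$ is diagonal. Since $\|\vec y_i\|_2\le1$, Jensen's inequality in an eigenbasis of $\mathbf X\mathbf X^*$, followed by (2.1), gives

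$$
\sum_i\mathbb E\big[(\vec y_i^{\,*}\mathbf X\mathbf X^*\vec y_i)^{s/2}\big]\le\sum_i\vec y_i^{\,*}\mathbf G\vec y_i=\rho^{-2}\sum_i(P_{\mathbf U})_{ii}G_{ii}\le\operatorname{tr}\mathbf G.
$$

The columns of $\mathbf XP_{\mathbf V}$ contribute at most $\operatorname{tr}\mathbf G$ in the same way. As $\operatorname{tr}\mathbf G$ is the expectation of the first term of $\Phi$, the asserted inequality follows.

We also have $\|\mathbf X\|^s\le\Phi(\mathbf X)$. By Theorem 2.3 and (A.1), both expectations in the lemma are at most $6s(18\theta)^sN_s(\mathbf A)^s$. Finally, $6s\le4^s$. $\square$

*Proof of Theorem A.1.* Take $C'=2\cdot10^7$. For a starting matrix $\mathbf A_0$ and $1\le k\le p$, let $\mathbf A_k$ be the average of

$$
\mathcal D_{\{t_k\}}\mathcal P_T\cdots\mathcal D_{\{t_1\}}\mathcal P_T\mathbf A_0
$$

over all $k$-tuples of distinct indices in $[m]$. The operator $\mathcal D_{\{t_k\}}$ changes nothing outside $\Omega$, and deleting $t_k$ from a uniform $k$-tuple leaves a uniform $(k-1)$-tuple. Hence $\mathbf A_k$ agrees with $\mathcal P_T\mathbf A_{k-1}$ outside $\Omega$.

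Fix $k$, and put

$$
L=8\beta\log n,\qquad s=2\lceil L/(2k)\rceil,\qquad\theta=1/800,\qquad q=\lceil\mu_0nrs/\theta^2\rceil.
$$

Since $k\le p\le L$, we have $L\le sk\le3L$, and so $kq\le m$. Each $\mathcal D_B$ is the average of the $\mathcal D_{\{t\}}$ with $t\in B$. By symmetry, $\mathbf A_k$ is therefore also the average of

$$
\mathcal D_{B_k}\mathcal P_T\cdots\mathcal D_{B_1}\mathcal P_T\mathbf A_0
$$

over all sequences of $k$ disjoint batches of size $q$.

For each such sequence the batches are independent, so we can apply Lemma A.2 conditionally $k$ times, using its spectral bound for the last batch. By convexity, $\mathbb E[\|\mathbf A_k\|^s]\le2n(72\theta)^{sk}$. Markov's inequality now gives

$$
\mathbb P\big[\|\mathbf A_k\|>4^{-k}\big]\le2n(0.36)^{sk}\le2ne^{-L}.
$$

As in (3.2), a union bound over all $k$ and all starting matrices shows that (2.2) holds with probability at least $1-n^{-2\beta}$. Lemma 2.2 completes the proof. $\square$
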